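# Higher-Order Dobrushin Coefficients of Private Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grosse, Saeidian, Oechtering and Skoglund determined the largest Dobrushin coefficient $\Xi$ of a mechanism on $N$ symbols with $(\varepsilon,c)$-pointwise maximal leakage (PML). This coefficient describes a single direction of the simplex. We study the largest fraction $\eta_d$ of total variation distance that such a mechanism can retain in *every* direction of some $d$-dimensional affine model. For all $\varepsilon>0$, $0\le c\le 1/N$ and $d<N$, we prove $\eta_d\le\min\{\Xi,\sqrt{\kappa/d}\}$ with an explicit $\kappa$, and we construct mechanisms within a factor $4$ of this bound. If $\varepsilon$ and $Nc$ are fixed and $d\to\infty$, the ratio of $\eta_d$ to the bound tends to $1$ for $N\ge d^2$ and to $\sqrt{2/\pi}$ for $N=d+1$. We also find $\eta_2$ exactly for all privacy parameters when $N\ge6$, and $\eta_d$ exactly in several parameter ranges. Local differential privacy is included as the case $c=0$.

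## I. Introduction

A locally private mechanism is a Markov kernel $K$ that turns a secret $X$ into a report $Y$. Its statistical cost is often assessed through the Dobrushin coefficient
$$\eta_{\rm TV}(K)=\sup_{P\ne Q}\frac{{\rm TV}(K\circ P\|K\circ Q)}{{\rm TV}(P\|Q)}.$$
Grosse et al. [1] consider kernels on $N$ symbols whose pointwise maximal leakage is at most $\varepsilon$ under every prior with all masses at least $c$. They prove that
$$\eta_{\rm TV}(K)\le\Xi:=\min\Big\{\frac{e^\varepsilon-1}{e^\varepsilon(1-Nc)+1},\,1\Big\},\tag{1}$$
and that kernels with two outputs achieve equality. As a statement about one pair of distributions, (1) therefore cannot be improved.

Most statistical models, however, have more than one parameter, and a kernel with two outputs erases a direction of every two-dimensional affine model. For instance, both
$$K_1=\frac13\begin{bmatrix}2&1\\1&2\\1&2\end{bmatrix},\qquad K_2=\frac14\begin{bmatrix}2&1&1\\1&2&1\\1&1&2\end{bmatrix}$$
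satisfy local differential privacy (LDP) with $\varepsilon=\log2$. The kernel $K_1$ attains $\Xi=1/3$ but cannot separate the last two symbols. The kernel $K_2$ multiplies all distances by $1/4$.

A two-point lower bound may use the *most* contracted pair in the model. This leads to the question we study: by how much can $\Xi$ be lowered if we may choose the pair inside an arbitrary affine model of dimension $d$?

### A. Contributions

We denote the best such constant by $\eta_d(\varepsilon,c)$. Theorem 1 determines it within a factor $4$ for all parameters. For fixed $\varepsilon$ and $Nc$, it also gives the exact asymptotic constant as $d\to\infty$ when $N\ge d^2$ or $N=d+1$. The main ingredient is a construction of nearly two-valued matrices, of any prescribed density, whose spectral energy lies almost entirely in one eigenspace (Theorem 3).

Section IV gives exact values. In particular, some $d$-dimensional model escapes contraction if and only if $e^\varepsilon Nc\ge d+1$. For $d\in\{3,7,23\}$ and $N\ge d(d+1)$, mechanisms built from equiangular lines are optimal along two curves of privacy parameters. The lemmas are proved in the appendices.

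## II. Preliminaries

All alphabets are finite, and $\mathcal X=[N]=\{1,\dots,N\}$. Throughout, $\varepsilon>0$, $0\le c\le1/N$ and $1\le d\le N-1$. For $f\in\mathbb R^N$ we write $(K\circ f)(y)=\sum_xK(y|x)f(x)$. The space of vectors with zero sum is $\mathbb R_0^N$. The maximum, minimum and arithmetic mean of the column $K(y|\cdot)$ are $M_y$, $m_y$ and $\bar K_y$.

### A. Dobrushin Coefficients of Higher Order

**Definition 1.** The *$d$-th Dobrushin coefficient* of $K$ is
$$\eta_d(K):=\sup_{\substack{E\subseteq\mathbb R^N_0\\ \dim E=d}}\ \min_{f\in E\setminus\{0\}}\frac{\|K\circ f\|_1}{\|f\|_1},$$
where $E$ ranges over linear subspaces.

These are the Bernstein numbers [3] of $K$ restricted to $\mathbb R^N_0$, and $\eta_1(K)=\eta_{\rm TV}(K)$. Every convex model of dimension $d$ contains distributions $P\neq Q$ with ${\rm TV}(K\circ P\|K\circ Q)\le\eta_d(K)\,{\rm TV}(P\|Q)$.

We need two results on normed spaces.

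**Proposition 1** (Lewis [4]). *Let $E\subseteq\mathbb R^N$ be a subspace of dimension $d$. There are a probability vector $\mu$ and Euclidean unit vectors $\phi_1,\dots,\phi_N\in\mathbb R^d$ with $\sum_x\mu_x\phi_x\phi_x^\top=I/d$ such that $E$ consists of the vectors $f_\theta(x)=\mu_x\langle\theta,\phi_x\rangle$, $\theta\in\mathbb R^d$.*

**Proposition 2** (stated by König and Tomczak-Jaegermann; see [5] for a proof). *Every $d$-dimensional subspace of a finite-dimensional real normed space is the range of a projection of norm at most*
$$\Lambda_d:=\frac{2+(d-1)\sqrt{d+2}}{d+1}.$$

### B. Pointwise Maximal Leakage

Under a prior $P$ of full support, the PML of an outcome $y$ is $\log\big(M_y/(K\circ P)(y)\big)$ [6]. Following [1], let $\mathcal M(\varepsilon,c)$ be the set of kernels for which this is at most $\varepsilon$ for all outcomes and all $P$ with $\min_xP(x)\ge c$. Put
$$A:=e^\varepsilon Nc,\qquad B:=e^\varepsilon(1-Nc),$$
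so that $A+B=e^\varepsilon$. The least value of $(K\circ P)(y)$ over these priors is $Nc\bar K_y+(1-Nc)m_y$. Hence, as in [1, Appendix D],
$$K\in\mathcal M(\varepsilon,c)\iff M_y\le A\bar K_y+Bm_y\quad\text{for all }y.\tag{2}$$
For $c=0$ we take (2) as the definition, which is $\varepsilon$-LDP.

### C. Related Work

The case $c=0$ of (1) is due to Kairouz et al. [7]. The journal version [2] of [1] extends (1) to general alphabets and treats other divergences, testing and mean estimation. The contraction coefficients in these works concern the least contracted pair. Average contraction coefficients are studied in [8].

For LDP with $\varepsilon=O(1)$ on the whole simplex, the order $\varepsilon/\sqrt N$ is implicit in the analysis of manipulation attacks by Cheu et al. [9] and Acharya et al. [10]. We use the same kind of random-sign perturbation in Appendix C. The subset mechanisms in Lemma 2 adapt those of Ye and Barg [11].

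There is a close parallel in spectral graph theory. Nikiforov [12] bounded the $(d+1)$-th eigenvalue of an $n$-vertex graph by $n/(2\sqrt d)$ and matched this asymptotically with graphs of density near $1/2$. Our problem requires every density. Sivashankar, Tang and Wakhare [13] bound the same eigenvalue by projection constants, and Linz [14] found the extremal icosahedral example. The last bound of Theorem 2, and Theorem 6, are counterparts of these results. Here the kernel need not be square and the subspace need not be invariant.

## III. Higher-Order Coefficients with Bounded PML

Our object of study is
$$\eta_d(\varepsilon,c):=\sup_{K\in\mathcal M(\varepsilon,c)}\eta_d(K).$$
If $c<1/N$, every vector in $\mathbb R_0^N$ is a multiple of a difference of two admissible priors. Restricting the models to such priors therefore leaves this value unchanged.

We summarize a kernel by two numbers,
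$$u(K):=\sum_yM_y-1,\qquad v(K):=1-\sum_ym_y.$$
They are reparametrizations of its maximal leakage and its Doeblin coefficient. Define
$$\mathcal R:=\{(u,v):u\ge0,\ 0\le v\le1,\ u+Bv\le e^\varepsilon-1\},$$
$$\kappa:=\begin{cases}\dfrac{(e^\varepsilon-1)^2}{4B},&\text{if }e^\varepsilon-1\le2B,\\[2mm] A-1,&\text{otherwise.}\end{cases}$$

**Lemma 1.**

1. *If $K\in\mathcal M(\varepsilon,c)$, then $(u(K),v(K))\in\mathcal R$.*
2. *Let $(u,v)\in\mathcal R$ and $n\le N$. Let $H$ be an $n\times L$ matrix with entries in $[-v,u]$ and zero row and column sums. Put $K(y|x)=(1+H(x,y))/L$ for $x\le n$, and $K(y|x)=1/L$ for $x>n$. Then $K\in\mathcal M(\varepsilon,c)$.*
3. *On $\mathcal R$, the maximum of $\min\{u,v\}$ is $\Xi$. The maximum of $uv$ is $\kappa$, and it is attained at a point $(u^*,v^*)$ with $\min\{u^*,v^*\}\ge\Xi/2$.*

We can now state our main result.

**Theorem 1.** *For all $\varepsilon>0$, $0\le c\le1/N$ and $1\le d<N$,*
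$$\frac14\min\Big\{\Xi,\sqrt{\frac\kappa d}\Big\}\le\eta_d(\varepsilon,c)\le\min\Big\{\Xi,\sqrt{\frac\kappa d}\Big\}.\tag{3}$$
*If $\varepsilon$ and $Nc$ are fixed and $d\to\infty$, then*
$$\frac{\eta_d(\varepsilon,c)}{\sqrt{\kappa/d}}\longrightarrow\begin{cases}1,&\text{if }N\ge d^2,\\ \sqrt{2/\pi},&\text{if }N=d+1.\end{cases}\tag{4}$$

The proof has three steps and occupies the rest of this section. The first step is an upper bound that does not involve privacy.

**Theorem 2.** *For every kernel $K$, with $u=u(K)$ and $v=v(K)$,*
$$\eta_d(K)\le\min\Big\{u,\ v,\ \sqrt{\frac{uv}d},\ \frac{\Lambda_d}{2d}(u+v)\Big\}.$$

*Proof.* Let $E\subseteq\mathbb R_0^N$ have dimension $d$, and suppose that $\|K\circ f\|_1\ge\eta\|f\|_1$ on $E$ for some $\eta>0$. For $f\in E$, subtracting a constant from a column of $K$ does not change $K\circ f$. Subtracting $m_y$ from column $y$ gives
$$\|K\circ f\|_1\le\sum_x|f(x)|\sum_y\big(K(y|x)-m_y\big)=v\|f\|_1.$$
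Thus $\eta\le v$. Subtracting $M_y$ gives $\eta\le u$ in the same way.

For the third bound, let $\mu$ be any probability vector and $k=K\circ\mu$. Taking the $\mu$-expectation of $(M_y-K(y|x))(K(y|x)-m_y)\ge0$ gives the Bhatia–Davis inequality
$${\rm Var}_\mu K(y|\cdot)\le(M_y-k_y)(k_y-m_y).$$
Since $\sum_yk_y=1$, the Cauchy–Schwarz inequality yields
$$\sum_y\sqrt{{\rm Var}_\mu K(y|\cdot)}\le\sqrt{uv}.\tag{5}$$

Now take $\mu$ and $\phi$ from Proposition 1. Because $E\subseteq\mathbb R_0^N$, we have $\sum_x\mu_x\phi_x=0$. The constant $1$ and the $d$ coordinates of $\sqrt d\,\phi$ are therefore orthonormal in $L_2(\mu)$. With $b_y=\sum_x\mu_xK(y|x)\phi_x$, Bessel's inequality gives $d\|b_y\|_2^2\le{\rm Var}_\mu K(y|\cdot)$. Moreover, $(K\circ f_\theta)(y)=\langle\theta,b_y\rangle$. For a standard Gaussian vector $\theta$, it follows that
$$\eta\sqrt{2/\pi}=\eta\,\mathbb E\|f_\theta\|_1\le\mathbb E\|K\circ f_\theta\|_1=\sqrt{2/\pi}\sum_y\|b_y\|_2.$$
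By (5), $\eta\le\sqrt{uv/d}$.

The last bound uses the standard trace duality argument. The image of $E$ under $K$ has dimension $d$. Let $\Pi$ be a projection of $\ell_1(\mathcal Y)$ onto this image with norm at most $\Lambda_d$. For each standard basis vector $e_y$, choose $g_y\in E$ with $K\circ g_y=\Pi e_y$. Then $\|g_y\|_1\le\Lambda_d/\eta$, and
$$d={\rm tr}\,\Pi=\sum_y\sum_x\Big(K(y|x)-\frac{M_y+m_y}2\Big)g_y(x)\le\frac{u+v}2\cdot\frac{\Lambda_d}\eta.\qquad\blacksquare$$

Theorem 2 and Lemma 1 give the upper bound in (3).

In the second step, we use mechanisms that report a subset of $d+1$ symbols.

**Lemma 2.** *Let $k\in[d]$, and let $(u,v)\in\mathcal R$ satisfy $u/v=(d+1-k)/k$. Then*
$$\eta_d(\varepsilon,c)\ge\frac1{\sqrt7}\sqrt{\frac{uv}d}.$$
*If $k(d+1-k)/d\to\infty$, the factor $1/\sqrt7$ can be replaced by $\sqrt{2/\pi}-o(1)$. If $k\in\{1,d\}$, then $\eta_d(\varepsilon,c)\ge\min\{u,v\}$.*

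The ratios $(d+1-k)/k$ run from $d$ down to $1/d$, and consecutive ones differ by a factor of at most $4$. Also, shrinking a coordinate of a point of $\mathcal R$ keeps it in $\mathcal R$.

If $u^*/v^*\in[1/d,d]$, we reach one of these ratios by shrinking one coordinate by a factor of at most $2$. This gives $\eta_d(\varepsilon,c)\ge\sqrt{\kappa/(14d)}$. Otherwise, we shrink the larger coordinate to $d$ times the smaller one, which gives $\eta_d(\varepsilon,c)\ge\Xi/2$. The lower bound in (3) follows.

On the whole simplex, subset mechanisms are asymptotically optimal.

**Lemma 3.** *We have $\eta_{N-1}(\varepsilon,c)\le\big(\sqrt{2N\kappa/\pi}+e^\varepsilon\big)/(N-1)$.*

To match this bound, apply Lemma 2 with $k/(d+1)\to v^*/(u^*+v^*)$ and $(u,v)\to(u^*,v^*)$. This proves the second limit in (4).

In the third step, we remove the factor $\sqrt{2/\pi}$ by choosing a different model on a larger alphabet.

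**Theorem 3.** *Let $p,\delta\in(0,1)$. For every sufficiently large $d$, there are $n\le d^2$ and a symmetric $n\times n$ matrix $H$ with the following properties. Its row sums are zero, its entries lie in $[-p,1-p]$, and $H/n$ has an eigenvalue of multiplicity at least $d$ whose value is at least*
$$(1-\delta)\sqrt{p(1-p)/d}.$$

The construction starts from a Boolean function with mean close to $p$. Each of its nonconstant Fourier terms produces one eigenspace. Lemma 4 lets us equalize the magnitudes of the eigenvalues, and Lemma 5 makes them all positive. These two building blocks adapt the mutually unbiased bases of Wocjan and Beth [15] and the pencil of conics behind Denniston's arcs [16].

In the lemmas and the proof, a function $G$ on $\Omega\times\Omega$ acts by averaging: $(Gf)(x)=|\Omega|^{-1}\sum_yG(x,y)f(y)$.

**Lemma 4.** *Let $q$ be prime and let $2\le w\le q$ be an integer. There are a set $\Omega$ with $|\Omega|\le2wq^2$ and a symmetric $G:\Omega^2\to[-1,1]$ such that $G\mathbf 1=0$ and $G$ acts as the scalar $(w-1)/(wq)$ on a $q^2$-dimensional space of mean-zero functions.*

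For $s$ a power of two, let $\psi(b)=(-1)^{{\rm Tr}\,b}$ be the canonical additive character of $\mathbb F_s$.

**Lemma 5.** *There are a set $\Gamma$ of size $s^3$ and random elements $Z(x,y)\in\mathbb F_s$, for $x,y\in\Gamma$, with the following property. For every nonzero $a\in\mathbb F_s$, the function $D_a(x,y)=\mathbb E\,\psi(aZ(x,y))$ is symmetric and acts as the scalar $-(s-1)/s^2$ on a space of dimension $s^2$.*

*Proof of Theorem 3.*

*The Boolean function.* Let $s\ge4$ be a power of two and $j=\lceil s\log(1/p)\rceil$. Put
$$p_s=\Big(1-\frac1s\Big)^j,\qquad\sigma_s^2=p_s^2\Big[\Big(1+\frac{s-1}{s^2}\Big)^j-1\Big].$$
As $s\to\infty$, we have $p_s\to p$ and $\sigma_s^2\to p(1-p)$. With $\rho=(1-\delta)^{1/3}$, fix $s$ so large that
$$\rho p_s<p,\qquad\rho(1-p_s)<1-p,\qquad\sigma_s\ge\rho\sqrt{p(1-p)}.\tag{6}$$

Let $V=\mathbb F_s^j$ and $V^*=V\setminus\{0\}$. The characters of $V$ are $\chi_\alpha(b)=\psi(\sum_i\alpha_ib_i)$ for $\alpha\in V$. Write $|\alpha|$ for the number of nonzero coordinates of $\alpha$. The identity $\mathbf 1\{b_i=0\}=s^{-1}\sum_a\psi(ab_i)$ gives
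$$F(b):=\prod_{i=1}^j\mathbf 1\{b_i\ne0\}=\sum_{\alpha\in V}\hat F(\alpha)\chi_\alpha(b),\qquad\hat F(\alpha)=p_s\Big(\frac{-1}{s-1}\Big)^{|\alpha|}.$$

*The choice of primes.* Let $S_\alpha=\{g\in V^*:\chi_\alpha(g)=-1\}$. For distinct $\alpha,\beta\in V^*$, we have $|S_\alpha|=|V|/2$ and $|S_\alpha\cap S_\beta|=|V|/4$. The square incidence matrix $C$ of these sets therefore satisfies $CC^\top=\frac{|V|}4(I+\mathbf 1\mathbf 1^\top)$ and is invertible. Solving a linear system for the logarithms, we obtain constants $r_g>0$ such that
$$\prod_{g\in S_\alpha}r_g=p_ss^{-2|\alpha|}\qquad\text{for all }\alpha\in V^*.$$

Put $T=\sqrt d/(\rho\sigma_s)$ and $w=\lceil\log T\rceil$. All asymptotics below are for $d\to\infty$ with $s$ fixed. For $g\in V^*$, let $q_g$ be the least prime that is at least $r_gT^{2/|V|}$. The prime number theorem gives $q_g\sim r_gT^{2/|V|}$, and so
$$\prod_{g\in S_\alpha}q_g\sim Tp_ss^{-2|\alpha|}\qquad(\alpha\in V^*).\tag{7}$$

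For large $d$ we have $2\le w\le q_g$. Let $(\Omega_g,G_g)$ be given by Lemma 4 with parameters $q_g$ and $w$. Our index set is $\Omega=\Gamma^j\times\prod_{g\in V^*}\Omega_g$. Its size is
$$n\le s^{3j}\prod_{g\in V^*}2wq_g^2=O\big(w^{|V|}\,T^{4-4/|V|}\big)=o(d^2).$$

*The entries.* For $\alpha\in V$ and $x,y\in\Omega$, define
$$W_\alpha(x,y)=\prod_{i:\alpha_i\ne0}D_{\alpha_i}(x_i,y_i)\prod_{g\in S_\alpha}G_g(x_g,y_g).$$
Fix $x$ and $y$. Take independent random variables $Z_i$, distributed as $Z(x_i,y_i)$, and $\zeta_g\in\{0,1\}$, with $\mathbb E(-1)^{\zeta_g}=G_g(x_g,y_g)$. Set
$$\Phi=(Z_1,\dots,Z_j)+\sum_{g\in V^*}\zeta_g\,g\in V.$$
By independence, $W_\alpha(x,y)=\mathbb E\chi_\alpha(\Phi)$ for every $\alpha$. Hence $|W_\alpha|\le1$ and
$$\sum_{\alpha\in V^*}\hat F(\alpha)W_\alpha(x,y)=\mathbb EF(\Phi)-p_s\in[-p_s,1-p_s].\tag{8}$$

*The eigenspaces.* Let $E_\alpha$ be the tensor product of the following spaces, one for each coordinate of $\Omega$:

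- the space of Lemma 5 for $D_{\alpha_i}$, in each coordinate $i$ with $\alpha_i\ne0$;
- the space of Lemma 4 for $G_g$, in each coordinate $g\in S_\alpha$;
- the constants, in every other coordinate.

The operator $W_\alpha$ acts on $E_\alpha$ as a scalar $\tau_\alpha$. For $\alpha\in V^*$, (7) and $w\to\infty$ give
$$\tau_\alpha=\Big(-\frac{s-1}{s^2}\Big)^{|\alpha|}\prod_{g\in S_\alpha}\frac{w-1}{wq_g}\sim\frac1{T\hat F(\alpha)},\tag{9}$$
$$\dim E_\alpha=s^{2|\alpha|}\prod_{g\in S_\alpha}q_g^2\sim T^2p_s^2s^{-2|\alpha|}.\tag{10}$$

If $\alpha\ne\beta$ in $V$, some $g$ lies in exactly one of $S_\alpha$ and $S_\beta$. In coordinate $g$, one of $E_\alpha,E_\beta$ consists of constants and the other of mean-zero functions, so $E_\alpha\perp E_\beta$. In the same coordinate, applying $W_\beta$ to $E_\alpha$ either applies $G_g$ to a constant or averages a mean-zero function. Thus $W_\beta E_\alpha=0$. Taking $\alpha=0$ shows that $W_\beta\mathbf 1=0$ for $\beta\in V^*$.

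*The matrix.* Define
$$H=\rho\sum_{\alpha\in V^*}\frac{W_\alpha}{T\tau_\alpha}.$$
It is symmetric and has zero row sums. By (9), the coefficients $1/(T\tau_\alpha)$ tend to $\hat F(\alpha)$, and their number is fixed. By (8) and the strict inequalities in (6), the entries of $H$ lie in $[-p,1-p]$ for large $d$.

On $\bigoplus_{\alpha\in V^*}E_\alpha$, the matrix $H/n$ acts exactly as the scalar
$$\frac\rho T=\frac{\rho^2\sigma_s}{\sqrt d}\ge(1-\delta)\sqrt{\frac{p(1-p)}d}.$$
By (10), the dimension of this space is asymptotic to $T^2\sigma_s^2=d/\rho^2$. It therefore exceeds $d$ for large $d$. $\blacksquare$

To complete the proof of Theorem 1, take $p=v^*/(u^*+v^*)$ and $N\ge d^2$. The matrix $(u^*+v^*)H$ has entries in $[-v^*,u^*]$, so Lemma 1 turns it into a kernel $K\in\mathcal M(\varepsilon,c)$. Every $f$ in the eigenspace has zero sum and satisfies
$$\|K\circ f\|_1\ge(1-\delta)(u^*+v^*)\sqrt{p(1-p)/d}\,\|f\|_1=(1-\delta)\sqrt{\kappa/d}\,\|f\|_1.$$
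Since $\delta$ was arbitrary, the first limit in (4) follows. $\blacksquare$

**Remark 1.** Under LDP, $\Xi=\tanh(\varepsilon/2)$ and $\kappa=\sinh^2(\varepsilon/2)$. The bound (3) improves on $\Xi$ as soon as $d>\cosh^2(\varepsilon/2)$. For $N\ge d^2$ and $d\to\infty$, the best constant is asymptotic to $\sinh(\varepsilon/2)/\sqrt d$.

## IV. Exact Values

We first identify parameters for which a mechanism with $d+1$ outputs is optimal among all mechanisms and all $d$-dimensional models. In the proofs of this section, $\eta,u,v$ stand for $\eta_d(K),u(K),v(K)$ with $K\in\mathcal M(\varepsilon,c)$.

**Theorem 4.**

1. *If $B\ge d$, then $\eta_d(\varepsilon,c)=\min\big\{\frac{e^\varepsilon-1}{B+d},1\big\}$.*
2. *If $B\le1/d$ and $A\le1+1/d$, then $\eta_d(\varepsilon,c)=\frac{e^\varepsilon-1}{dB+1}$.*
3. *We have $\eta_d(\varepsilon,c)=1$ if and only if $A\ge d+1$, and then the value $1$ is attained.*

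*Proof.* Theorem 2 gives $u,v\ge\eta$ and $uv\ge d\eta^2$. By the AM–GM inequality, both $u+dv$ and $du+v$ are at least $2d\eta$.

If $B\ge d$, then
$$e^\varepsilon-1\ge(u+dv)+(B-d)v\ge(B+d)\eta.$$
If $B\le1/d$, then
$$e^\varepsilon-1\ge B(du+v)+(1-dB)u\ge(dB+1)\eta.$$
Together with $\eta\le1$, these are the upper bounds in parts 1 and 2. Let $t$ be the claimed value. In part 1 we have $(dt,t)\in\mathcal R$. In part 2 we have $(t,dt)\in\mathcal R$, since $dt\le1$ is equivalent to $A\le1+1/d$. Lemma 2 gives the matching lower bounds.

For part 3, $v\le1$ implies $u\ge d\eta^2$, so $d\eta^2+B\eta\le A+B-1$. Hence $\eta$ can approach $1$ only if $A\ge d+1$. In that case $(d,1)\in\mathcal R$, and the mechanism of Lemma 2 attains $1$. $\blacksquare$

For $d=1$, part 3 is the threshold $\varepsilon\ge\log(2/(Nc))$ of [1]. Our next result is the full analogue of (1) for planes.

**Theorem 5.** *If $N\ge6$, then*
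$$\eta_2(\varepsilon,c)=\begin{cases}\min\Big\{\dfrac{e^\varepsilon-1}{B+2},\,1\Big\},&\text{if }B\ge1,\\[3mm] \min\Big\{\dfrac{e^\varepsilon-1}{2B+1},\,\dfrac A3,\,1\Big\},&\text{if }B\le1.\end{cases}$$

*Proof.* Since $\Lambda_2=4/3$, Theorem 2 gives $u+v\ge3\eta$ and $u,v\ge\eta$.

If $B\ge1$, then $e^\varepsilon-1\ge(u+v)+(B-1)v\ge(B+2)\eta$. The claimed value $t$ is attained by Lemma 2 at $(2t,t)\in\mathcal R$.

If $B\le1$, the upper bound follows from
$$e^\varepsilon-1\ge B(u+v)+(1-B)u\ge(2B+1)\eta,$$
$$3\eta\le u+v\le e^\varepsilon-1+(1-B)v\le A.\tag{11}$$
For $A\le3/2$, the number $t=(e^\varepsilon-1)/(2B+1)$ is at most $1/2$, and Lemma 2 attains it at $(t,2t)\in\mathcal R$.

For $A\ge3/2$, put $A'=\min\{A,3\}$, $a=2A'/3-1$, $b=1-A'/3$ and $h=N/A'$. Since $N\ge6$, we have $2\le h\le N-2$. Use six outputs $i,i'$ with $i\in[3]$, and set
$$K(i|x)=\begin{cases}a\,\mathbf 1\{x=i\},&x\le3,\\ a\,\frac{h-1}{N-3},&x>3,\end{cases}\qquad K(i'|x)=\begin{cases}b\,\mathbf 1\{x\ne i\},&x\le3,\\ b\,\frac{h-2}{N-3},&x>3.\end{cases}$$
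The rows sum to one because $a+2b=1$ and $3(a+b)h=N$. Every column has $M_y=A'\bar K_y$, so (2) holds. For $f\in\mathbb R_0^N$ supported on $[3]$, we get $\|K\circ f\|_1=(a+b)\|f\|_1=\frac{A'}3\|f\|_1$. $\blacksquare$

In three further dimensions, the projection bound of Theorem 2 is attained by equiangular lines. The corresponding values of $\Lambda_d/d$ are $(1+\sqrt5)/6$, $5/14$ and $14/69$.

**Theorem 6.** *Let $d\in\{3,7,23\}$ and $N\ge d(d+1)$. Then*
$$\eta_d(\varepsilon,c)\ge\frac{\Lambda_d}d\,\Xi.$$
*Equality holds if $B=1$ and $e^\varepsilon\le3$, and also if $A=2$ and $B\le1$. For $c=0$, the ratio of the two sides tends to $1$ as $\varepsilon\to0$.*

*Proof.* In these dimensions there are $m=d(d+1)/2$ unit vectors $\phi_i\in\mathbb R^d$ with $|\langle\phi_i,\phi_l\rangle|=1/\sqrt{d+2}$ for $i\ne l$, and they satisfy $\sum_i\phi_i\phi_i^\top=\frac{d+1}2I$ [17].

Index rows and columns by the $2m$ vectors $\pm\phi_i$. Apply Lemma 1 to $H(x,y)=\Xi\,{\rm sign}\langle x,y\rangle$ at the point $(\Xi,\Xi)\in\mathcal R$. Note that
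$${\rm sign}\langle\phi_i,\phi_l\rangle=\sqrt{d+2}\,\langle\phi_i,\phi_l\rangle-(\sqrt{d+2}-1)\mathbf 1\{i=l\}.$$
The vectors $f(x)=\langle\theta,x\rangle$ form a $d$-dimensional space of zero-sum vectors, on which
$$K\circ f=\frac\Xi m\Big(\frac{d+1}2\sqrt{d+2}-\sqrt{d+2}+1\Big)f=\frac{\Lambda_d}d\,\Xi f.$$
This proves the lower bound.

If $B=1$ and $e^\varepsilon\le3$, then $u+v\le e^\varepsilon-1=2\Xi$. If $A=2$ and $B\le1$, then $u+v\le2=2\Xi$, as in (11). If $c=0$, then $u+v\le e^\varepsilon-1=(e^\varepsilon+1)\Xi$. In each case the last bound of Theorem 2 gives the claim. $\blacksquare$

**Remark 2.** We do not determine $\eta_d(\varepsilon,c)$ exactly for all privacy parameters when $d\ge3$. The asymptotic constant in the range $d+1<N<d^2$ is also left open in general.

**Example 1** (Parameters from [1]). Example 2 of [1] uses $N=10$, $c=0.05$ and $e^\varepsilon=10/3$, for which $\Xi=7/8$. Theorems 5 and 1 give $\eta_2=7/11$ and $\eta_9<0.302$.

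If instead $c=1/N$ and $\varepsilon\le\log2$, then $\kappa=\Xi=e^\varepsilon-1$. Theorems 1 and 4 show that $\eta_d=\Xi$ holds exactly for $d\le1/(e^\varepsilon-1)$. In particular, the $4\times4$ kernel with entries $0$ and $1/3$ from the introduction of [1] attains $\Xi=1/3$ on the whole simplex at $e^\varepsilon=4/3$.

Our last example gives $\eta_d$ a statistical meaning through the usual two-point argument for contaminated data.

**Example 2** (Minimax risk with corrupted reports). Let $E\subseteq\mathbb R_0^N$ have dimension $d$, and let $\{P_0+f:f\in E,\ \|f\|_1\le2r\}$ be a set of distributions containing the unknown $P$. For a mechanism $K\in\mathcal M(\varepsilon,c)$, the analyst sees $n$ independent reports from an unknown law $R$ with ${\rm TV}(R\|K\circ P)\le\gamma$. The loss is total variation distance.

Put $\Delta=\min\{r,\gamma/\eta_d(\varepsilon,c)\}$, and take a most contracted $f\in E$ with $\|f\|_1=2\Delta$. Both $P_0+f$ and $P_0-f$ are consistent with $R=K\circ P_0$, and they are $2\Delta$ apart. For every $n$, the minimax risk is therefore at least
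$$\Delta\ge\min\Big\{r,\ \gamma\max\big\{1/\Xi,\sqrt{d/\kappa}\big\}\Big\}.$$
The same argument with (1) gives only $\min\{r,\gamma/\Xi\}$.

Conversely, for $0<\eta<\eta_d(\varepsilon,c)$, choose $K$ and $E$ with $\|K\circ f\|_1\ge\eta\|f\|_1$ on $E$. Let $\hat R$ be the empirical law of the reports, and let $\hat P$ minimize ${\rm TV}(\hat R\|K\circ\hat P)$ over the model. Then $\eta\,{\rm TV}(\hat P\|P)\le2\,{\rm TV}(\hat R\|K\circ P)$, so the risk is at most $2\gamma/\eta+o(1)$ as $n\to\infty$. The constant estimator $P_0$ has risk at most $r$. Hence no lower bound valid for all such models, mechanisms and sample sizes can exceed $2\Delta$.

## Appendix A: Proof of Lemma 1

Summing (2) over $y$ gives $1+u(K)\le A+B(1-v(K))$, that is, $u(K)+Bv(K)\le e^\varepsilon-1$. The other constraints hold because $0\le\sum_ym_y\le1\le\sum_yM_y$. This proves part 1.

In part 2, the rows are probability vectors since $v\le1$. Each column has mean $1/L$, maximum at most $(1+u)/L$ and minimum at least $(1-v)/L$. Thus (2) follows from $1+u\le A+B(1-v)$.

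For part 3, the largest $t$ with $(t,t)\in\mathcal R$ is $\Xi$. Maximizing $v(e^\varepsilon-1-Bv)$ over $v\in[0,1]$ gives
$$(u^*,v^*)=\begin{cases}\big(\frac{e^\varepsilon-1}2,\frac{e^\varepsilon-1}{2B}\big),&\text{if }e^\varepsilon-1\le2B,\\ (A-1,\,1),&\text{otherwise.}\end{cases}$$
In the second case, $A-1=e^\varepsilon-1-B>(e^\varepsilon-1)/2$. Comparing with (1) shows that $\min\{u^*,v^*\}\ge\Xi/2$ in both cases. $\blacksquare$

## Appendix B: Proof of Lemma 2

Let $n=d+1$. Index the rows of $H$ by $[n]$ and its columns by the $k$-element subsets $S\subset[n]$. Put $H(x,S)=u$ if $x\in S$, and $H(x,S)=-v$ otherwise. Since $v/(u+v)=k/n$, all row and column sums vanish, so Lemma 1 gives a kernel $K\in\mathcal M(\varepsilon,c)$.

Let $f$ have zero sum, support in $[n]$, and $\|f\|_1=1$. For uniformly distributed $S$,
$$\|K\circ f\|_1=(u+v)\,\mathbb E\Big|\sum_{x\in S}f(x)\Big|.$$
For $k\in\{1,d\}$, this equals $(u+v)/n=\min\{u,v\}$.

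For general $k$, let $U=\{x:f(x)>0\}$ and $l=|U|$. The expectation is convex in $f$ and invariant under permutations of $[n]$. Averaging $f$ over the permutations that preserve $U$ therefore cannot increase it. The averaged vector equals $1/(2l)$ on $U$ and $-1/(2(n-l))$ on $[n]\setminus U$.

Put $W=|S\cap U|-kl/n$ and $r=k(n-k)/d\ge1$. The variance of $W$ is $\sigma^2=r\,l(n-l)/n^2\le r/4$. The sum of the averaged vector over $S$ is $rW/(2n\sigma^2)$. Since $(u+v)\sqrt r/n=\sqrt{uv/d}$, we obtain
$$\frac{\|K\circ f\|_1}{\sqrt{uv/d}}\ge\frac{\sqrt r}{2\sigma^2}\,\mathbb E|W|.\tag{12}$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables [18]. Hence $\mathbb EW^4\le3\sigma^4+\sigma^2$, and Hölder's inequality gives $\mathbb E|W|\ge\sigma^2/\sqrt{3\sigma^2+1}$. The right side of (12) is thus at least
$$\frac{\sqrt r}{2\sqrt{3\sigma^2+1}}\ge\frac1{\sqrt7}.\tag{13}$$

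Now let $r\to\infty$, with $f$ a minimizer for each value of the parameters. Along a subsequence with bounded $\sigma$, the left side of (13) diverges. Along a subsequence with $\sigma\to\infty$, the right side of (12) is at least $\mathbb E|W|/\sigma$. This tends to $\sqrt{2/\pi}$ by Lindeberg's theorem and uniform integrability. The limit inferior of (12) is therefore at least $\sqrt{2/\pi}$. $\blacksquare$

## Appendix C: Proof of Lemma 3

Let $K\in\mathcal M(\varepsilon,c)$. Take independent uniform signs $\xi_1,\dots,\xi_N$ with average $\bar\xi$, and put $f(x)=\xi_x-\bar\xi$. Then $f\in\mathbb R_0^N$ and $\mathbb E\|f\|_1=N\,\mathbb E(1-\bar\xi^2)=N-1$. Further,
$$(K\circ f)(y)=\sum_x\xi_x\big(K(y|x)-\bar K_y\big).$$

For independent centered variables with total variance one, the Wasserstein-1 distance between their sum and a standard Gaussian is at most the sum of their third absolute moments [19]. In particular, for every $a\in\mathbb R^N$,
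$$\mathbb E\Big|\sum_xa_x\xi_x\Big|\le\sqrt{2/\pi}\,\|a\|_2+\|a\|_\infty.$$
Apply this to each centered column, and use (5) with $\mu$ uniform. With $u=u(K)$ and $v=v(K)$, we get
$$(N-1)\,\eta_{N-1}(K)\le\mathbb E\|K\circ f\|_1\le\sqrt{2Nuv/\pi}+u+v.$$
By Lemma 1, $uv\le\kappa$ and $u+v\le e^\varepsilon$. $\blacksquare$

## Appendix D: Proof of Lemma 4

Let $\mathcal L$ consist of the $wq$ lines in $w$ parallel classes of the affine plane $\mathbb F_q^2$. Choose $m$ with $q<2^m\le2q$, and put $\Omega=\mathcal L\times\mathbb F_2^m$. For each $\ell\in\mathcal L$, assign distinct nontrivial characters $h_{\ell,z}$ of $\mathbb F_2^m$ to the $q$ points $z\in\ell$. Define
$$G\big((\ell,t),(\ell',t')\big)=\begin{cases}h_{\ell,z}(t)\,h_{\ell',z}(t'),&\text{if }\ell\cap\ell'=\{z\},\\ 0,&\text{if }\ell,\ell'\text{ are equal or parallel.}\end{cases}$$
Averaging over $t'$ shows that $G\mathbf 1=0$.

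For $z\in\mathbb F_q^2$, let $f_z(\ell,t)=h_{\ell,z}(t)$ if $z\in\ell$, and $f_z(\ell,t)=0$ otherwise. These $q^2$ functions are nonzero, pairwise orthogonal and of mean zero.

By orthogonality of characters, a line $\ell'$ contributes to $(Gf_z)(\ell,t)$ only if $\ell\cap\ell'=\{z\}$, and it then contributes $h_{\ell,z}(t)/(wq)$. There are $w-1$ such lines if $z\in\ell$, and none otherwise. Hence $Gf_z=\frac{w-1}{wq}f_z$. $\blacksquare$

## Appendix E: Proof of Lemma 5

Let $\Gamma=\mathbb F_{s^2}\times\mathbb F_s$, and write $\bar z=z^s$. If $x+y=(z,r)$ with $r\ne0$, put $Z(x,y)=z\bar z/r^2$. If $r=0$, let $Z(x,y)$ be uniform on $\mathbb F_s$. For $a\ne0$,
$$D_a(x,y)=\psi(az\bar z/r^2)\,\mathbf 1\{r\ne0\}$$
depends only on $x+y$. It is therefore symmetric, and every character of $\Gamma$ is an eigenfunction.

For $\xi\in\mathbb F_{s^2}$, let $b\in\mathbb F_s$ be the unique solution of $b^2=\xi\bar\xi/a$. Consider the real character $(z,r)\mapsto\psi(\bar\xi z+\xi\bar z+br)$. Different values of $\xi$ give different characters, and the eigenvalue is
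$$\frac1{s^3}\sum_{r\ne0}\sum_z\psi\big(az\bar z/r^2+\bar\xi z+\xi\bar z+br\big).$$
With $z'=z+r^2\xi/a$, the argument of $\psi$ becomes $az'\bar z'/r^2+(br)^2+br$. The last two terms can be dropped, because ${\rm Tr}(t^2+t)=0$ for all $t\in\mathbb F_s$.

The norm $z'\bar z'$ takes the value $0$ once and each nonzero value of $\mathbb F_s$ exactly $s+1$ times. The inner sum is thus $1-(s+1)=-s$. The eigenvalue equals $-(s-1)/s^2$ for each of the $s^2$ choices of $\xi$. $\blacksquare$
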